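# Repeated Network Interdiction with Easy Best Responses: Polynomial-Time Defenders Cannot Beat the Regret Exponent 2/3 Unless NP = RP

Claude

*Autonomous unpublished manuscript*

## Abstract

In the repeated network interdiction game of Guo, An and Tran-Thanh, a defender operates $k$ checkpoints against a flow on $m$ paths and sees what each checkpoint catches. Their algorithm SBGA obtains $O(T^{2/3})$ regret from an offline optimizer and an exploration basis of $\bar m=m/k$ allocations. We show that this exponent cannot be lowered in polynomial time, even when the offline problem is easy. We construct explicit planar networks with perfect checkpoints, a well-conditioned basis of two allocations, and a polynomial-time exact best response to every flow. Unless NP = RP, no polynomial-time defender has regret $\mathrm{poly}(m)\,T^{2/3-\varepsilon}$ on them, although unlimited computation gives $\mathrm{poly}(m)\,\tilde O(\sqrt T)$. The bound is sharp in two respects. Given polynomial-time best responses and a well-conditioned basis, a variant of SBGA attains the exponent $2/3$ in polynomial time. If the basis is a single allocation, a new polynomial-time algorithm attains the optimal exponent $1/2$. Both guarantees hold against adaptive attackers.

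## 1 Introduction

An agency that guards a road network must decide repeatedly which checkpoints to operate, and it learns about smuggling only from its seizures. Guo *et al.* [2017] formalized this as the repeated *Network Interdiction Game (NIG)*. Their algorithm SBGA spends a few rounds on a fixed exploration basis in order to estimate the flow. In the other rounds it optimizes against its perturbed estimates. Its regret after $T$ rounds is of order $T^{2/3}$.

The game is a linear bandit problem, so regret of order $\sqrt T$ is possible if one can afford to enumerate the allocations. It is natural to ask whether a scalable algorithm can do as well. On arbitrary networks it cannot, for an uninformative reason: responding to a known flow is already the NP-hard maximum coverage problem. SBGA presupposes that this offline problem can be solved. The relevant question is therefore whether $T^{2/3}$ can be beaten efficiently *on networks where best responses are easy*.

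We show that the answer depends on the size $\bar m$ of the exploration basis, and that it changes between the two values tested by Guo *et al.* The table gives the best worst-case exponent of $T$ on networks with polynomial-time best responses, ignoring factors polynomial in $m$ and $\log T$.

| Running time | Feedback | Exponent | Source |
|---|---|---|---|
| unlimited | semi-bandit | $1/2$ | Bartlett *et al.* [2008] |
| polynomial | the whole flow | $1/2$ | Kalai and Vempala [2005] |
| polynomial | semi-bandit, basis with $\bar m=1$ | $1/2$ | Theorem 3 |
| polynomial | semi-bandit, well-conditioned basis with $\bar m=2$ | $2/3$, unless NP = RP | Theorems 1 and 2 |

Our main result is the lower bound in the last row, which uses checkpoints that stop all flow passing through them. The hard networks form one explicit sequence and conceal nothing from the defender. The attacker encodes a Boolean formula in its choice of routes. Consequently, unless NP $\subseteq$ P/poly, the bound survives arbitrary preprocessing of the network into polynomially many bits.

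In the construction, a faint flow spells out a satisfying assignment. A defender who knew this flow could catch everything. However, every allocation that measures it either lets substantial traffic escape or already contains a satisfying assignment. An efficient defender must therefore pay for its measurements.

## 2 Related Work

SBGA builds on the explore-or-exploit scheme of McMahan and Blum [2004] and Dani and Hayes [2006]. Efficient linear bandit algorithms with $\tilde O(\sqrt T)$ regret are known [Hazan and Karnin, 2016; Ito *et al.*, 2019], including against adaptive adversaries [Lee *et al.*, 2020; Zimmert and Lattimore, 2022]. They need access to the convex hull of the decisions, which amounts to optimizing objectives of arbitrary sign. A best response to a flow handles only nonnegative objectives. For coverage rewards, Pasteris *et al.* [2024] obtain $\tilde O(\sqrt T)$ regret efficiently, but relative to a $1-1/e$ fraction of the optimum.

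The closest work concerns learning with offline approximation algorithms [Kakade *et al.*, 2009; Garber, 2017; Hazan *et al.*, 2018]. It allows oracles restricted to nonnegative inputs, and it obtains $O(T^{2/3})$ bandit regret when a spanner of the decision set is supplied. Kakade *et al.* show that the oracle alone does not suffice. These papers give no matching lower bound when a spanner is available. Hazan and Koren [2016] prove oracle lower bounds for unstructured classes of experts. Our lower bound involves no oracle: the decision set is explicit, the basis is supplied, and the feedback is richer than bandit feedback.

We borrow several ideas. The tradeoff that produces $T^{2/3}$ from costly observations comes from partial monitoring [Cesa-Bianchi *et al.*, 2006]. Playing a mixture that dominates a target point is due to Carr and Vempala [2002] and, online, to Kakade *et al.* [2009]. Our $\sqrt T$ algorithm uses continuous exponential weights, as Hazan and Karnin [2016] do. Its restarts adapt the negative-regret arguments of Lee *et al.* [2020] and Zimmert and Lattimore [2022].

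## 3 Repeated Network Interdiction Game (NIG)

We use the model of Guo *et al.* [2017]. A network has $m$ candidate source–sink paths and $n$ checkpoints. When operated, checkpoint $i$ stops a known fraction $\tau_i$ of the flow that reaches it. An *allocation* $S$ is a set of $k$ checkpoints. Define $\phi(S)\in[0,1]^m$ by
$$\phi(S)_p=1-\prod_{i\in S\cap p}(1-\tau_i).$$
In round $t$ the defender chooses $S^t$. Simultaneously, the attacker chooses a feasible flow $f^t\in\mathbb R^m_{\ge0}$ with $\|f^t\|_1\le1$, possibly depending on earlier rounds. The defender earns $\phi(S^t)\cdot f^t$.

**Semi-Bandit Feedback:** The defender sees the amount stopped at each $i\in S^t$. This reading equals $w^{S^t,i}\cdot f^t$ for a known vector $w^{S^t,i}$. When $m=\bar mk$, an *exploration basis* consists of $\bar m$ allocations whose $m$ reading vectors are the columns of an invertible matrix $W$. Put $\beta_\infty=\|(W^\top)^{-1}\|_\infty$. We call the basis *well-conditioned* if $\beta_\infty\le\mathrm{poly}(m)$.

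**Regret:** The regret of a policy is
$$R_T=\mathbb E\Big[\max_S\sum_{t=1}^T\phi(S)\cdot f^t-\sum_{t=1}^T\phi(S^t)\cdot f^t\Big].$$

**Efficiency:** A *best response* $\mathrm{BR}(\theta)$ to $\theta\ge0$ is an allocation maximizing $\phi(S)\cdot\theta$. A family of networks is *tractable* if best responses to all rational $\theta\ge0$ can be computed in polynomial time. A randomized policy is given the network, the basis and $T$. It is *efficient* if its total running time is polynomial in the size of the network and in $T$. As is customary, we describe our algorithms in real arithmetic and do not track rounding.

## 4 From Satisfiability to Network Interdiction

Any collection of subsets of an ordered list of checkpoints can be realized as paths. Take a chain with one link per checkpoint, where each link consists of two parallel unit-capacity edges and one of them carries the checkpoint. This network is planar and acyclic. We identify a path with the set of checkpoints it visits.

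Throughout this section every $\tau_i$ equals $1$, so a path's flow is stopped entirely at its first operated checkpoint. An allocation *misses* a path if it contains none of that path's checkpoints. Its *loss* is the flow on the paths it misses. Utility equals $\|f\|_1$ minus loss, so regret can be measured in losses.

**The Network $\mathcal G_N$:** Fix $N\ge3$ Boolean variables. There are $M=8\binom N3$ clauses on three distinct variables. Set $k=M+4N$. The shared checkpoints are $g$, $a_0,\dots,a_N$, $o_1,\dots,o_N$, and a *literal* $\ell_{i,b}$ for each statement "$x_i=b$", where $1\le i\le N$ and $b\in\{0,1\}$. The paths are as follows.

| Path | Shared checkpoints on it |
|---|---|
| budget path $B_0$ | $a_0,\dots,a_N$ |
| budget path $B_i$, $1\le i\le N$ | $\ell_{i,0},\ \ell_{i,1},\ o_i$ |
| budget path $B_i$, $N<i<k$ | none |
| clause path $K_c$, for each of the $M$ clauses | $g,\ a_1,\dots,a_N$, and the three literals of $c$ |
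| dormant path $D_{i,b}$ | $g$, every $a_j$ with $j\notin\{0,i\}$, and $\ell_{i,b}$ |
| twin path $D'_{i,b}$ | those of $D_{i,b}$, together with $a_0$ and $o_i$ |

In addition, each non-dormant path has a *private* checkpoint that lies on no other path. From source to sink, the checkpoints appear in this order:

1. the private checkpoints of budget and clause paths;
2. $g,a_1,\dots,a_N$;
3. the literals;
4. $a_0,o_1,\dots,o_N$;
5. the private checkpoints of twin paths.

Thus $m=k+M+4N=2k$, $m\ge10N$ and $n=m+2N+2$.

The $k$ budget paths have no checkpoints in common. An allocation that misses none of them therefore contains exactly one checkpoint from each, and nothing else. We call such an allocation *regular*. It is determined by its choices on $B_0,\dots,B_N$. Two kinds are important.

- For $1\le i\le N$, the allocation $A_i$ chooses $a_i,o_1,\dots,o_N$. It misses exactly $D_{i,0}$ and $D_{i,1}$.
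- For $x\in\{0,1\}^N$, the allocation $S_x$ chooses $a_0,\ell_{1,x_1},\dots,\ell_{N,x_N}$. It misses exactly the $N$ paths $D_{i,1-x_i}$ and the paths of the clauses that $x$ violates.

**Proposition 1.** *The family $\{\mathcal G_N\}$ is tractable.*

*Proof.* Fix $\theta\ge0$. We find $O(m)$ candidates that include a best response.

If $S$ misses a budget path $B_j$, compare it with the allocation consisting of $g$ and the private checkpoints of the other budget paths. The latter misses only $B_j$, so it is at least as good. This gives $k$ candidates.

Suppose that $S$ is regular and contains $a_i$ with $i\ge1$. It can miss only dormant and twin paths of variable $i$. Which of these it misses depends only on its choice on $B_i$. This gives $4N$ candidates, among them $A_1,\dots,A_N$.

In the remaining case, $S$ is regular and its choice on $B_0$ is $a_0$ or the private checkpoint. Replacing the private checkpoint by $a_0$ loses nothing. Since $a_0$ lies on every twin, we can then replace any non-literal choice on $B_1,\dots,B_N$ by a literal, again losing nothing. Hence some $S_x$ is at least as good as $S$.

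Choose $\bar x$ with $\theta(D_{i,\bar x_i})\ge\theta(D_{i,1-\bar x_i})$ for all $i$. Suppose that $x$ differs from $\bar x$ at two indices $i\ne j$. Then the loss of $S_x$ is at least $\theta(D_{i,\bar x_i})+\theta(D_{j,\bar x_j})$, which is at least the average loss of $A_i$ and $A_j$. So it suffices to add the $N+1$ allocations $S_x$ with $x$ within Hamming distance one of $\bar x$. □

**Proposition 2.** *$\mathcal G_N$ has an explicit exploration basis with $\bar m=2$ and $\beta_\infty=2$.*

*Proof.* Let $S'$ consist of the $2N$ literals and the private checkpoints of the clause paths and of $B_1,\dots,B_{2N}$. Let $S''$ consist of all other private checkpoints. Both sets have size $k$.

In either allocation, each private checkpoint reads the flow on its own path. Under $S'$, the budget and clause flows through $\ell_{i,b}$ are stopped before they reach it, so it reads $f(D_{i,b})+f(D'_{i,b})$. Every coordinate of $f$ is therefore one reading or the difference of two readings. □

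**The Attackers:** Let $\Phi$ be a set of clauses. Call a path *heavy* if it is a budget path, a twin, or $K_c$ for some $c\in\Phi$. Fix $0<\Delta\le1/(2m)$. Each attacker below sends a unit of flow along one path, drawn independently in each round.

- The *null attacker* gives each dormant path probability $\Delta$.
- For an assignment $x$ satisfying $\Phi$, the *planted attacker* gives each $D_{i,x_i}$ probability $2\Delta$ and each $D_{i,1-x_i}$ probability $0$.

Both spread the remaining probability uniformly over the heavy paths. Each heavy path thus has probability at least $(1-2N\Delta)/(m-2N)\ge1/m$. The feedback in a round is an *outcome*: either the checkpoint that made the catch, or "escape".

Call an allocation *costly* if it misses a heavy path. Every other allocation is regular. Call it *quiet* if it contains some $a_i$ with $i\ge1$, and *certifying* otherwise.

**Proposition 3.**

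1. *The literals in a certifying allocation are consistent and satisfy every clause of $\Phi$.*
2. *A quiet allocation has expected loss $2\Delta$ against both attackers, and its outcome has the same law under both.*
3. *A costly allocation has expected loss at least $1/m$ against both attackers. Its outcome laws $P_0$ (null) and $P_x$ (planted) satisfy $\mathrm{KL}(P_0\|P_x)\le2mN^2\Delta^2$.*

*Proof.* (1) A regular allocation contains at most one literal of each variable. A certifying one contains neither $g$, nor any of $a_1,\dots,a_N$, nor the private checkpoint of a clause path. It must therefore meet each $K_c$ with $c\in\Phi$ in a literal.

(2) Let $a_i\in S$. Neither twin of variable $i$ contains $a_i$, and the only checkpoint of $B_i$ on both twins is $o_i$. Hence $o_i\in S$, and both $D_{i,0}$ and $D_{i,1}$ escape. For $j\ne i$, both $D_{j,0}$ and $D_{j,1}$ are stopped at $a_i$, which precedes the literals. So the two dormant paths of each variable have the same outcome, and their total probability is $2\Delta$ under both attackers.

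(3) The missed heavy path gives "escape" probability at least $1/m$. If a dormant path is stopped, then its twin is stopped at the same checkpoint, because the twin's additional checkpoints come later. Hence every outcome on which $P_0$ and $P_x$ differ has probability at least $1/m$ under both. The positive and negative parts of $P_0-P_x$ each have mass at most $N\Delta$. Therefore
$$\mathrm{KL}(P_0\|P_x)\le\sum_{\omega:\,P_x(\omega)>0}\frac{(P_0(\omega)-P_x(\omega))^2}{P_x(\omega)}\le2m(N\Delta)^2.\qquad\square$$

The twins are essential. Without them, a literal could register a dormant path of probability $\Theta(\Delta)$ against no background, and $O(1/\Delta)$ measurements would detect it. With them, about $1/\Delta^2$ measurements are needed, up to factors polynomial in $m$.

## 5 Clipped SBGA and Surplus Hedge

We now describe two policies that call $\mathrm{BR}$ only on nonnegative vectors. We write $\theta^+$ for the coordinatewise positive part of $\theta$, and $\|u\|_H=(u^\top Hu)^{1/2}$.

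**Clipped SBGA:** SBGA's flow estimates can be negative when $\bar m\ge2$, so its optimization step need not be a best response to any flow. Clipping the running total removes this difficulty. Start with $\theta^0=0$. In round $t$:

- With probability $\gamma$, play a uniformly random basis allocation. Multiply its readings by $\bar m/\gamma$, put zeros in the other positions to obtain $\hat r^t\in\mathbb R^m$, and set $\hat f^t=(W^\top)^{-1}\hat r^t$.
- Otherwise, play $\mathrm{BR}(\theta^{t-1}+z)$ for a fresh uniform $z\in[0,1/\epsilon]^m$, and set $\hat f^t=0$.

Then set $\theta^t=(\theta^{t-1}+\hat f^t)^+$.

**Surplus Hedge:** Suppose that $\bar m=1$, so that one allocation $S^\circ$ reveals the whole flow. We learn over the polytope
$$Q=\{y\in\mathbb R^m:\ -\mathbf 1\le y\le w\ \text{ for some } w\in\mathrm{conv}\{\phi(S)\}\}.$$
It contains every $\phi(S)$ and satisfies $[-1,0]^m\subseteq Q\subseteq[-1,1]^m$. To maximize $\theta\cdot y$ over $Q$ for $\theta$ of arbitrary sign, take $\phi(\mathrm{BR}(\theta^+))$ and replace by $-1$ each coordinate where $\theta_p<0$.

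For a rational polytope, a polynomial-time linear optimizer yields a polynomial-time membership test. It also lets us write any rational point of the polytope, in polynomial time, as a convex combination of the optimizer's outputs [Grötschel *et al.*, 1988, Chapter 6]. So for $y\in Q$ we can compute a distribution $\pi_y$ over allocations whose *surplus*
$$s(y)=\mathbb E_{S\sim\pi_y}[\phi(S)]-y$$
lies in $[0,2]^m$.

Playing $\pi_y$ overstates the reward of $y$ by $s(y)\cdot f$. We correct this error using rare plays of $S^\circ$. The correction has high variance only when $s(y)\cdot f$ is large. In that case the defender is earning extra utility, which pays for the variance.

Let $q_\theta$ be the density on $Q$ proportional to $e^{\eta\theta\cdot y}$, and let $\Sigma(\theta)=\mathbb E_{q_\theta}[yy^\top]$. Let $H(\theta)$ be an estimate satisfying
$$\Sigma(\theta)+T^{-2}I\ \preceq\ H(\theta)\ \preceq\ \Sigma(\theta)+4T^{-2}I.\tag{1}$$
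The matrix $H(0)$ is computed once, and every other $H(\theta)$ is computed when $\theta$ is reached. Algorithm 1 divides time into *phases*, each consisting of one or more *epochs*.

> **Algorithm 1: Surplus Hedge** (parameters $\eta,\rho,\Gamma$, with $\gamma=\Gamma/T$)
>
> Each phase starts with $\theta=0$ and $V=H(0)^{-1}$. In round $t$, with $H=H(\theta)$:
>
> 1. Draw $y\sim q_\theta$, then $S\sim\pi_y$, and independently $\chi\sim\mathrm{Bernoulli}(\gamma)$.
> 2. If $\chi=0$, play $S$. If $\chi=1$, play $S^\circ$ and recover $f^t$. In both cases $\phi(S)\cdot f^t$ is now known.
> 3. Set $\sigma_t=(\chi/\gamma)\,s(y)\cdot f^t$ and $v_t=\phi(S)\cdot f^t-\sigma_t$.
> 4. Set $\hat f^t=v_tH^{-1}y$ if $\|y\|_{H^{-1}}\le\rho$, and $\hat f^t=0$ otherwise. Add $\hat f^t$ to $\theta$.
> 5. If the values $\sigma_t$ of this phase sum to at least $\Gamma$, start a new phase. Otherwise, if $H(\theta)^{-1}\not\preceq V$, add $H(\theta)^{-1}$ to $V$, reset $\theta$ to $0$, and start a new epoch.

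## 6 Theoretical Analysis

We begin with the lower bound, which is proved in Appendix A. By Propositions 1 and 2, it concerns a tractable family with $\bar m=\beta_\infty=2$.

**Theorem 1.** *Suppose that $\mathrm{NP}\ne\mathrm{RP}$. Fix an efficient policy and an integer $r\ge1$. For infinitely many $N$, on $\mathcal G_N$ with horizon $T=m^{3r+2}$, some attacker that draws one path per round, independently from a fixed distribution, forces*
$$R_T>T^{2/3}/m^{4/3}.$$
*In particular, for no $\varepsilon>0$ does an efficient policy guarantee $R_T\le\mathrm{poly}(m)\,T^{2/3-\varepsilon}$ on these networks. If $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, the same holds for efficient policies that receive polynomial-length advice depending arbitrarily on the network and $T$.*

A stronger assumption, the randomized exponential time hypothesis, reduces the factor $m^{4/3}$ to a power of $\log T$. This is also proved in Appendix A.

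**Corollary 1.** *Suppose that, for some $c>0$, no bounded-error randomized algorithm decides $N$-variable 3-SAT in time $O(2^{cN})$. Then every efficient policy has worst-case regret $\Omega(T^{2/3}/\log^4T)$ for infinitely many $T$, on networks $\mathcal G_N$ with $O(\log^3T)$ paths.*

The next result shows that the exponent in Theorem 1 is attained. Its proof is the argument of Kalai and Vempala [2005] and Dani and Hayes [2006], with one extra term for clipping.

**Theorem 2.** *On a tractable family with a given exploration basis, Clipped SBGA is efficient. With suitable $\gamma$ and $\epsilon$, it has $R_T\le6m(\bar m\beta_\infty)^{2/3}T^{2/3}$ against every adaptive attacker.*

*Proof.* Let $\kappa=\bar m\beta_\infty$. Conditionally on the past and on $f^t$, we have $\mathbb E\hat f^t=f^t$ and $\mathbb E\|\hat f^t\|_\infty^2\le\kappa^2/\gamma$. Let $F^t$ and $\hat F^t$ be the partial sums of the flows and of their estimates.

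Coordinatewise, $L^t:=\theta^t-\hat F^t=\max_{0\le j\le t}(-\hat F^j)$. So $L^t$ is nondecreasing, and $F^j\ge0$ gives $L^T\le\max_j|\hat F^j-F^j|$. Orthogonality of martingale increments and Doob's inequality give
$$\mathbb E\|\hat F^T-F^T\|_1+\mathbb E\|L^T\|_1\le3m\kappa\sqrt{T/\gamma}.$$

Put $h(\theta)=\max_S\phi(S)\cdot\theta$, $\bar w(\theta)=\mathbb E_z[\phi(\mathrm{BR}(\theta+z))]$ and $d^t=\theta^t-\theta^{t-1}$. For each $z$,
$$\phi(\mathrm{BR}(\theta^t+z))\cdot d^t\ge h(\theta^t+z)-h(\theta^{t-1}+z).$$
Summing, and using $\theta^T+z\ge\hat F^T$, gives $\sum_t\bar w(\theta^t)\cdot d^t\ge h(\hat F^T)-m/\epsilon$.

The laws of $\theta^t+z$ and $\theta^{t-1}+z$ are within total variation distance $\epsilon\|d^t\|_1$, and $\|d^t\|_1\le\|\hat f^t\|_1$. Since $d^t=\hat f^t+L^t-L^{t-1}$, it follows that
$$\sum_t\bar w(\theta^{t-1})\cdot\hat f^t\ \ge\ h(F^T)-\|\hat F^T-F^T\|_1-\|L^T\|_1-\frac m\epsilon-\epsilon\sum_t\|\hat f^t\|_1^2.$$
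The expectation of the left side exceeds the defender's expected utility by at most $\gamma T$. With $\epsilon=\kappa^{-1}\sqrt{\gamma/(mT)}$ we obtain
$$R_T\le\gamma T+5m^{3/2}\kappa\sqrt{T/\gamma}.$$
Take $\gamma=m\kappa^{2/3}T^{-1/3}$. If this exceeds $1$, the claim follows from $R_T\le T$. □

Finally, two is the smallest basis size for which Theorem 1 can hold. The proof of the following result is in Appendix B.

**Theorem 3.** *Consider a tractable family with arbitrary inspection probabilities, in which the defender is given one allocation whose readings determine the flow. Surplus Hedge has an efficient implementation with $R_T=O\big(m^4\sqrt T\log^5(2mT)\big)$ against every adaptive attacker.*

Theorem 3 is of interest when some $\tau_i<1$, since otherwise the revealing allocation catches everything.

The exponent $1/2$ cannot be improved, even with full information and unlimited time. Take $k=2$ and two disjoint paths, each with two checkpoints of inspection probability $1/2$. Operating one checkpoint on each path reveals the flow. Let the attacker independently use the first path with probability $2/3$, and the second otherwise. Every policy earns at most $T/2$ in expectation. The best fixed allocation earns at least $\max\{T/2,\frac34X\}$, where $X\sim\mathrm{Bin}(T,2/3)$. This has expectation $T/2+\Omega(\sqrt T)$.

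## 7 Conclusions

Unless NP = RP, the exponent $2/3$ achieved by Guo *et al.* is the best that an efficient defender can guarantee from easy best responses and a well-conditioned exploration basis. The obstruction appears as soon as the basis needs two allocations, and it disappears when one suffices.

Two questions remain open. Our bounds match in the exponent of $T$ but not in their dependence on $m$. Also, the lower bound uses perfect checkpoints, and we do not know whether it holds when all inspection probabilities are bounded away from $1$.

## A Proof of Theorem 1

Fix $N$ and $r\ge1$. Set $T=m^{3r+2}$, $R=T^{2/3}/m^{4/3}=m^{2r}$, and $\Delta=2R/T=2m^{-r-2}\le1/(2m)$. Suppose that a policy has regret at most $R$ on $\mathcal G_N$ against all attackers of the kind in the theorem.

Let $\Phi$ be a satisfiable formula with three distinct variables per clause, and let $x$ satisfy it. Subscripts $0$ and $x$ refer to the null and planted attackers. Let $Y$ be the number of rounds in which a costly allocation is played, and let $\mathcal E$ be the event that a certifying allocation is played at some point.

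Let $\mathcal T_0$ and $\mathcal T_x$ be the laws of the transcript of allocations and outcomes, stopped just after the first certifying allocation is chosen and before its outcome is seen. If there is no such allocation, the transcript runs through round $T$. This transcript determines $\mathcal E$. We use three inequalities:
$$\mathbb E_0[Y]\le5mR,\tag{2}$$
$$\Pr\nolimits_x[\mathcal E]\ge3/4,\tag{3}$$
$$\mathrm{KL}(\mathcal T_0\|\mathcal T_x)\le2mN^2\Delta^2\,\mathbb E_0[Y].\tag{4}$$

*Proof of (2).* Against the null attacker, $A_1$ has expected total loss $2\Delta T=4R$. The policy's expected loss is therefore at most $5R$. Each costly round has conditional expected loss at least $1/m$. □

*Proof of (3).* Against the planted attacker, $S_x$ has loss zero, so the policy's expected loss is at most $R$. By Proposition 3, each non-certifying round has conditional expected loss at least $2\Delta$. Outside $\mathcal E$ there are $T$ such rounds. Hence $2\Delta T\,(1-\Pr_x[\mathcal E])\le R$, and $2\Delta T=4R$. □

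*Proof of (4).* Apply the chain rule for relative entropy. Given the transcript so far, the next allocation has the same law under both attackers. By Proposition 3, the outcome of a quiet allocation contributes zero, and that of a costly allocation contributes at most $2mN^2\Delta^2$. No outcome of a certifying allocation is recorded. □

Since $R^3/T^2=m^{-4}$ and $m\ge10N$, inequalities (2) and (4) give
$$\mathrm{KL}(\mathcal T_0\|\mathcal T_x)\le\frac{40\,m^2N^2R^3}{T^2}=\frac{40N^2}{m^2}\le0.4.$$
By Pinsker's inequality, the two laws are within total variation distance $\sqrt{0.2}<1/2$. Together with (3), this gives $\Pr_0[\mathcal E]>1/4$.

The null attacker depends only on $\Phi$, so it can be simulated without knowing $x$. Given any formula $\Phi$, run the policy against this attacker, sampling paths with exponentially small error. Accept if the literals of some played allocation are consistent and satisfy $\Phi$. This procedure never accepts an unsatisfiable formula. It accepts a satisfiable one with probability at least $1/5$, and it runs in time $\mathrm{poly}(m,T)$.

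For fixed $r$ this time is polynomial in $N$. If the policy met the regret bound for all but finitely many $N$, then 3-SAT would be in RP. The network and horizon depend only on $N$ and $r$. So for a policy with advice, 3-SAT would be in RP/poly, which equals P/poly.

Finally, suppose that $R_T\le Cm^aT^{2/3-\varepsilon}$ for constants $C$ and $a$. Choose $r$ with $(3r+2)\varepsilon>a+4/3$. Then $R_T\le T^{2/3}/m^{4/3}$ at $T=m^{3r+2}$ for all large $N$, a contradiction. □

*Proof of Corollary 1.* The procedure above is valid for every $r\ge1$, and it runs in time at most $(mT)^a$ for a constant $a$ depending on the policy. For large $N$, choose the largest $r$ with $T=m^{3r+2}\le2^{cN/(2a)}$. The running time is then $2^{cN/2}\mathrm{poly}(N)$, so the policy must have $R_T>T^{2/3}/m^{4/3}$ for infinitely many $N$. Here $\log T=\Theta(N)$ and $m=\Theta(N^3)$. □

## B Proof of Theorem 3

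Choose
$$\Lambda=20\ln(2mT),\qquad\rho=\sqrt m\,\Lambda,\qquad\eta=\frac1{18m^2\Lambda^3\sqrt T},\qquad\Gamma=\frac{2m^2\Lambda^2}{\eta}=36m^4\Lambda^5\sqrt T.$$
We may assume that $\Gamma<T$, since otherwise the bound is trivial. We use two facts from Lovász and Vempala [2007].

- A real log-concave random variable with $\mathbb EX^2\le\nu^2$ satisfies $\Pr[|X|>a\nu]\le e^{1-a}$ for all $a\ge0$. This applies to every linear function of $y\sim q_\theta$.
- Given a membership test for a convex body between $[-1,0]^m$ and $[-1,1]^m$, the density on it proportional to $e^{\psi\cdot y}$ can be sampled to total variation error $\zeta$ in time polynomial in $m$, $\|\psi\|_1$ and $1/\zeta$.

We first analyze Algorithm 1 with exact samples and with (1) always satisfied. Let $H_t$, $V_t$, $\Sigma_t$ and $\mu_t$ be the values of $H$, $V$, $\Sigma(\theta)$ and the mean of $q_\theta$ at the start of round $t$. Let $\mathbb E_t$ condition on the past and on $f^t$. Step 5 ensures that $V_t^{-1}\preceq H_t$. Also $\|\hat f^t\|_{H_t}\le\rho|v_t|$, and $\|\mu_t\|_{H_t^{-1}}\le1$ because $\mu_t\mu_t^\top\preceq\Sigma_t$.

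**Size of a Phase:** Since $0\le\sigma_t\le2/\gamma$, we have $v_t^2\le1+(2/\gamma)\sigma_t$. The values $\sigma_t$ in one phase sum to at most $\Gamma+2/\gamma$. Hence, over any phase,
$$\sum_tv_t^2\le3T+4/\gamma^2\le4T.\tag{5}$$
In particular $|v_t|\le2\sqrt T$. As $H_t^{-1}\preceq T^2I$, we always have $\|\theta\|_1\le2mT^{7/2}$.

Each update of $V$ at least doubles its determinant, and $I/(m+4)\preceq V\preceq2T^3I$. A phase therefore has at most $1+m\log_2(2(m+4)T^3)\le m\Lambda$ epochs.

For $u\in Q$, define the *deficit* $\delta_\theta(u)=\max_{y\in Q}\theta\cdot(y-u)\ge0$. The theorem follows from four inequalities. First, for all $\theta$ and all $u\in Q$,
$$\|u\|_{H(\theta)^{-1}}\le6m+3\eta\,\delta_\theta(u).\tag{6}$$
Second, in every round,
$$\|f^t-\mathbb E_t\hat f^t\|_{H_t}\le3/T.\tag{7}$$
Third, for every epoch $E$, with $\theta_E=\sum_{t\in E}\hat f^t$, and for all $u\in Q$,
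$$u\cdot\theta_E+\delta_{\theta_E}(u)\le\sum_{t\in E}\big(\mu_t\cdot\hat f^t+4\eta\rho^2v_t^2\big)+m\Lambda/\eta.\tag{8}$$
Fourth, with probability at least $1-2mT^2e^{-\Lambda}$, every epoch $E$, with its matrix $V_E$, satisfies
$$\Big\|\sum_{t\in E}(f^t-\hat f^t)\Big\|_{V_E^{-1}}\le6m\Lambda^2\sqrt T.\tag{9}$$

*Proof of (6).* Let $\lambda=1/(2m+\eta\delta_\theta(u))\le1/2$, and let $\psi^\top\Sigma(\theta)\psi=1$. The map $y\mapsto(1-\lambda)y+\lambda u$ sends $Q$ into itself. Its Jacobian is $(1-\lambda)^m\ge e^{-2\lambda m}$, and the density at the image of $y$ is at least $e^{-\lambda\eta\delta_\theta(u)}q_\theta(y)$. Changing variables gives
$$1=\mathbb E_{q_\theta}(\psi\cdot y)^2\ge e^{-1}\,\mathbb E_{q_\theta}\big((1-\lambda)\,\psi\cdot y+\lambda\,\psi\cdot u\big)^2.$$
By the triangle inequality in $L^2$, $\lambda|\psi\cdot u|\le1+\sqrt e<3$. Maximize over $\psi$ and use $H(\theta)\succeq\Sigma(\theta)$. □

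*Proof of (7).* By construction, $\mathbb E_t[v_t\mid y]=y\cdot f^t$. Writing $Z=H_t-\Sigma_t$, we get
$$f^t-\mathbb E_t\hat f^t=H_t^{-1}Zf^t+\mathbb E_t\big[(y\cdot f^t)\,H_t^{-1}y\,\mathbf 1\{\|y\|_{H_t^{-1}}>\rho\}\big].$$
Since $0\prec Z\preceq H_t$, the first term has $H_t$-norm at most $\|f^t\|_Z\le2/T$.

Each coordinate of $H_t^{-1/2}y$ has second moment at most $1$. So the indicator equals $1$ with probability at most $me^{1-\Lambda}$. Moreover $|y\cdot f^t|\le1$ and $\|y\|_{H_t^{-1}}\le\sqrt m\,T$. The second term thus has $H_t$-norm at most $m^{3/2}Te^{1-\Lambda}\le1/T$. □

*Proof of (8).* Let $\Psi(\theta)=\ln\mathbb E_{q_0}e^{\eta\theta\cdot y}$. Round $t$ increases $\Psi$ by $\ln\mathbb Ee^X$, where $X=\eta\hat f^t\cdot y'$ and the expectation is over a fresh $y'\sim q_\theta$. We have $\mathbb EX^2\le\nu^2$ with $\nu=\eta\rho|v_t|\le1/4$. The tail bound gives $\mathbb E|X|^j\le e\,j!\,\nu^j$, so $\ln\mathbb Ee^X\le\mathbb EX+4\nu^2$. Summing over the epoch,
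$$\Psi(\theta_E)\le\sum_{t\in E}\big(\eta\,\mu_t\cdot\hat f^t+4\eta^2\rho^2v_t^2\big).$$
For a lower bound, let $y^*$ maximize $\theta_E\cdot y$ over $Q$. Restrict the expectation defining $\Psi$ to $(1-\lambda)y^*+\lambda Q$, with $\lambda=1/(4mT^4)$. This gives
$$\Psi(\theta_E)\ge\eta\,\theta_E\cdot y^*-2\lambda\eta\|\theta_E\|_1+m\ln\lambda\ge\eta\,\theta_E\cdot y^*-m\Lambda.$$
The left side of (8) equals $\theta_E\cdot y^*$. □

*Proof of (9).* Fix a coordinate $p$ and put $X_t=(V_t^{-1/2}\hat f^t)_p$, so that $|X_t|\le\rho|v_t|$. With $\alpha=1/(4\rho\sqrt T)$ we have $|\alpha X_t|\le1/2$. Since $e^{z-z^2}\le1+z$ for $|z|\le1/2$, for each sign the process
$$\exp\Big(\sum_t\big[\pm\alpha(X_t-\mathbb E_tX_t)-\alpha^2X_t^2\big]\Big),$$
started at any fixed round, is a supermartingale.

Apply Markov's inequality and a union bound over coordinates, signs and intervals of rounds. With the stated probability, on every interval and in every coordinate,
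$$\Big|\sum_t(X_t-\mathbb E_tX_t)\Big|\le\alpha\sum_tX_t^2+\Lambda/\alpha.$$
On an epoch, $V_t$ is constant, and (5) bounds the right side by $5\Lambda\rho\sqrt T$. Combining the $m$ coordinates and adding the bias from (7) bounds the norm in (9) by $5m\Lambda^2\sqrt T+3$. □

**Regret in One Phase:** Assume that (9) holds. Consider a phase with $J\le m\Lambda$ epochs, and let $V$ be the matrix of its last epoch. Let $\xi$ be the sum of $f^t-\hat f^t$ over the phase. Since $V\succeq V_E$ for each epoch $E$ of the phase,
$$\|\xi\|_{V^{-1}}\le6m^2\Lambda^3\sqrt T=1/(3\eta).$$
The matrix $V$ is the sum of $H(0)^{-1}$ and the matrices $H(\theta_E)^{-1}$ of the earlier epochs. So (6) gives, for every $u\in Q$,
$$u\cdot\xi\le\|u\|_V\,\|\xi\|_{V^{-1}}\le2mJ/\eta+\sum_E\delta_{\theta_E}(u).$$
Add (8) for each epoch of the phase. The deficits cancel, and (5) leaves
$$\sum_tu\cdot f^t\le\sum_t\mu_t\cdot\hat f^t+16\eta\rho^2T+\frac{mJ(\Lambda+2)}\eta\le\sum_t\mu_t\cdot\hat f^t+\Gamma,$$
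where the sums run over the phase.

**Total Regret:** Every phase except possibly the last has $\sum_t\sigma_t\ge\Gamma$. Therefore, when (9) holds,
$$\max_S\sum_{t=1}^T\phi(S)\cdot f^t-\sum_{t=1}^T\big(\mu_t\cdot\hat f^t+\sigma_t\big)\le\Gamma.$$
The left side never exceeds $T+2\rho T^{3/2}$, so the failure of (9) adds at most $1$ to its expectation.

Let $S$ be the allocation drawn in step 1 of round $t$. By (7),
$$\mathbb E_t[\mu_t\cdot\hat f^t+\sigma_t]\le\mathbb E_t[(y+s(y))\cdot f^t]+3/T=\mathbb E_t[\phi(S)\cdot f^t]+3/T.$$
Playing $S^\circ$ instead of $S$ costs at most $\gamma T=\Gamma$ in expectation over the whole game. Hence $R_T\le2\Gamma+4$.

**Implementation:** Since $\|\eta\theta\|_1\le\mathrm{poly}(m,T)$, we can sample $q_\theta$ to any inverse-polynomial accuracy in polynomial time. By Hoeffding's inequality, polynomially many samples estimate $\Sigma(\theta)$ to within $T^{-2}$ in operator norm, with any desired inverse-polynomial failure probability. Adding $2T^{-2}I$ to the estimate gives (1).

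We can thus couple the implementation with the ideal algorithm, in which any inaccurate estimate is replaced by an accurate one, so that they agree with probability at least $1-1/T$. This adds $O(1)$ to the regret. □
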